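# A Staircase Law for Identifying Correlated Sources of Unknown Power on Fine Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—The covariance of M sensor outputs can identify on the order of M² uncorrelated sources, but only M/2 arbitrarily correlated ones. We ask how many can be identified, in the worst case and from the exact covariance, when the powers are arbitrary and the pairwise correlation coefficients are only known to be at most ρ. For the best measurement matrix, and a number of candidate directions that is sufficiently large in terms of M and ρ, the answer is a staircase. For every ρ in (0,1) other than certain break points, it equals M−1 or ⌊M − M/(2L)⌋, where the integer L depends on ρ alone. It is ⌊3M/4⌋ for 1/2 < ρ < 1, ⌊5M/6⌋ for (√17−1)/8 < ρ < 1/2, and M−1 for 0 < ρ ≤ 3/20. All break points are characterized by finite geometric problems, and the first two are evaluated. The optimum is attained by a uniform linear array on a geometrically clustered, badly conditioned grid. In contrast, conditions based on Kruskal rank alone cannot certify more than M/2 + O(log M) sources at fixed ρ.**

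***Keywords* — Sparse Spectrum Estimation, Correlated Sources, Identifiability, Kruskal Rank, Vandermonde Matrix.**

## I. Introduction

In sparse spatial spectrum sensing, M sensors observe $\mathbf y=\mathbf A\mathbf x$. The N columns of $\mathbf A$ represent candidate directions, and at most D entries of the random vector $\mathbf x$ are active. For uncorrelated sources, the covariance of $\mathbf y$ can determine the active set with D of order M² [2]. Pal and Vaidyanathan [1] extended this to sources whose cross correlations are small relative to their powers.

The hypothesis in [1] is a ratio, but the recovery program is also given an absolute bound ε on the cross terms. This raises a question. *How many sources can be identified if we know only that the correlation coefficients are at most ρ, and know nothing about scale?*

The classical tool for this setting is the rank condition. If any M columns of $\mathbf A$ are independent, sources whose covariance has rank r are identifiable when $2D<M+r$, and this is sharp when only the rank is known [3]–[5]. Spatial smoothing [6] has been analyzed in terms of rank and of groups of fully coherent sources [7]; see also [8]. However, D signals with pairwise correlation at most ρ can have rank $O(\rho^{-2}\log D)$. The rank condition therefore certifies only $M/2+O(\rho^{-2}\log M)$ sources. We will see that Gaussian matrices do no better.

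In this paper we show that a suitable matrix does far better, and we find the optimum as N grows. For every fixed ρ < 1 one can identify ⌊3M/4⌋ sources. For 1/2 < ρ < 1 and large N, no matrix identifies more. As ρ decreases the optimum jumps to ⌊5M/6⌋ and then to ⌊7M/8⌋, and it has reached its ceiling M−1 by ρ = 3/20. We also show that a uniform linear array (ULA) gains a fixed fraction over M/2 on every grid. To our knowledge these limits are new.

The proofs use three ideas from elsewhere. The construction is analyzed through the central index of a polynomial, as in Wiman–Valiron theory. The converse rests on a complex, null space analogue of Pór's theorem that long sequences of real vectors contain nearly geometric subsequences [9]. A second converse uses Forster's normalization [10].

## II. Support Recovery with Unknown Powers: Problem Formulation

Let $\mathbf A\in\mathbb C^{M\times N}$ with $N>M\ge2$, and let $\mathbf X=E(\mathbf x\mathbf x^H)$. The support of $\mathbf X$ is $\{j:X_{jj}>0\}$. Let $\mathcal C(D,\rho)$ be the set of positive semidefinite $\mathbf X$ whose support has at most D elements and which satisfy

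$$|X_{ij}|\le\rho\sqrt{X_{ii}X_{jj}},\qquad i\ne j. \tag{1}$$

*Definition 1:* An *ambiguity* is a pair $\mathbf X,\mathbf X'\in\mathcal C(D,\rho)$ with different supports and $\mathbf A\mathbf X\mathbf A^H=\mathbf A\mathbf X'\mathbf A^H$. If there is none, $\mathbf A$ *identifies D sources at level ρ*. The largest such D over all $M\times N$ matrices is denoted $D^*(M,N,\rho)$.

Identifiability is unchanged when $\mathbf A$ is multiplied by an invertible matrix on the left, or by an invertible diagonal matrix on the right.

The *correlation* of two nonzero vectors is $|\langle v,w\rangle|/(\|v\|\|w\|)$. If $\mathbf X=\mathbf U\mathbf U^H$, then (1) bounds the correlations between the nonzero rows of $\mathbf U$. Two matrices $\mathbf X,\mathbf X'$ give the same output covariance exactly when they have factors with $\mathbf A\mathbf U=\mathbf A\mathbf U'$.

In particular, suppose $\mathbf A\mathbf Z=0$ with $\mathbf Z\neq0$. Suppose the nonzero rows of $\mathbf Z$ can be colored red and blue, with at most D of each color, so that rows of equal color have correlation at most ρ. Then the two color classes give an ambiguity with disjoint supports.

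We say $\mathbf A$ is in *general position* if its Kruskal rank is M. In that case any $M+k$ columns have a k-dimensional null space, and any k rows of a basis matrix of this null space are independent.

*Lemma 1:* Fix M, N, D and ρ. If every matrix in general position has an ambiguity with disjoint supports, then so does every matrix.

*Proof:* Approximate $\mathbf A$ by matrices in general position, and normalize their ambiguities by $\mathrm{tr}(\mathbf X+\mathbf X')=1$. Pass to a convergent subsequence with constant supports. The limit satisfies (1). Its two supports are disjoint and not both empty, so they differ. ■

*Lemma 2:* For every ρ > 0, $D^*(M,N,\rho)\le M-1$.

*Proof:* A zero column gives an ambiguity at once. Otherwise there is a null vector $\mathbf z$ whose support C satisfies $2\le|C|\le M+1$. Choose distinct $i,j\in C$, and put $\mathbf v=z_j\mathbf e_j$ and $\mathbf u=\mathbf z-\mathbf v$. Let $\mathbf I_B$ be the diagonal projection onto the coordinates in B. The matrices

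$$\mathbf u\mathbf u^H+\lambda\mathbf I_{C\setminus\{i,j\}}\qquad\text{and}\qquad\mathbf v\mathbf v^H+\lambda\mathbf I_{C\setminus\{i,j\}}$$

give the same output covariance. Their supports are $C\setminus\{j\}$ and $C\setminus\{i\}$, and both satisfy (1) for large λ. ■

If we take $\mathbf I_{C\setminus\{j\}}$ instead, the supports become $C\setminus\{j\}$ and C. The ratio of smallest power to largest cross term then tends to infinity for both matrices. So the knowledge of ε is essential to the order M² guarantee of [1].

The answer to our question is governed by the following object, which involves neither M nor $\mathbf A$.

*Definition 2:* A *ρ-chain of length* $n\ge2$ is a list of complex unit vectors $s_1,r_1,s_2,\dots,r_{n-1},s_n$ with the following properties.

1) Each triple $(s_u,r_u,s_{u+1})$ is linearly dependent.
2) The ends $s_1,s_n$ are both red and blue. Every other member has exactly one of these colors.
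3) Any two members that share a color have correlation at most ρ.

We call the $s_u$ *spokes* and the $r_u$ *rims*. Put $\rho_1=1$. For $L\ge2$, let $\rho_L$ be the least ρ for which there is a ρ-chain of length at most L.

The minimum exists by compactness, and $\rho_1\ge\rho_2\ge\cdots$.

## III. Uniqueness of the Support on a Geometric Grid

For q > 1, let $\mathbf V_q$ be the $M\times N$ Vandermonde matrix with columns $(1,t_j,\dots,t_j^{M-1})^T$, where $t_j=q^j$.

*Theorem 1:* Let $L\ge2$ and $\rho<\rho_{L-1}$. There is $q_0(\rho,L)$ such that, for all $q\ge q_0$ and all $N>M$, the matrix $\mathbf V_q$ identifies $M-\lceil M/(2L)\rceil$ sources at level ρ.

*Proof:* Put $d=\lceil M/(2L)\rceil$ and $D=M-d$. Suppose that ambiguities exist for arbitrarily large q, with M and N allowed to vary. We will extract a ρ-chain of length at most L−1.

*Step 1: A vector polynomial.* Take an ambiguity with supports $S,S'$ and factors satisfying $\mathbf V_q(\mathbf U-\mathbf U')=0$. Let $T=S\cup S'$. Since $\mathbf U-\mathbf U'$ is nonzero and vanishes outside T, we have $|T|=M+k$ with $k\ge1$. Since $|T|\le2D$,

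$$k\le M-2d\le 2d(L-1). \tag{2}$$

Color $S\setminus S'$ red and $S'\setminus S$ blue. Each color has at least $|T|-D=k+d$ elements, which we call nodes.

By the standard description of a Vandermonde null space, row $j\in T$ of $\mathbf U-\mathbf U'$ equals

$$\frac{f(t_j)}{\prod_{l\in T\setminus\{j\}}(t_j-t_l)},\qquad f(t)=\sum_{a=1}^k c_at^{a-1},$$

for some vectors $c_a$. Thus $f(t_j)\ne0$ at each node, and values at nodes of equal color have correlation at most ρ.

*Step 2: Dominant terms.* For x > 0, let ν(x) be the largest index a that maximizes $\|c_a\|x^{a-1}$. This function is nondecreasing. For a node j put

$$a_j=\nu(q^{j-1/2}),\qquad b_j=\nu(q^{j+1/2}).$$

Then $b_j\le a_{j'}$ whenever $j<j'$.

Fix j and write $\tau_a=\|c_a\|t_j^{a-1}$. By the definition of ν, we have $\tau_a\le q^{-(a_j-a)/2}\tau_{a_j}$ for $a<a_j$, and $\tau_a\le q^{-(a-b_j)/2}\tau_{b_j}$ for $a>b_j$. Therefore

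$$\Big\|f(t_j)-\sum_{a=a_j}^{b_j}c_at_j^{a-1}\Big\|\le\frac{\tau_{a_j}+\tau_{b_j}}{\sqrt q-1}. \tag{3}$$

There are three kinds of nodes.

- If $a_j=b_j=a$, call j a *spoke at a*. By (3), $f(t_j)/\|f(t_j)\|$ is within $O(q^{-1/2})$ of $c_a/\|c_a\|$. Since ρ < 1, for large q there is at most one spoke of each color at a.
- If $(a_j,b_j)=(a,a+1)$, call j a *rim joining a and a+1*. There is at most one such node for each a. By (3), the normalized vectors $c_a,f(t_j),c_{a+1}$ form a matrix with smallest singular value $O(q^{-1/2})$.
- If $b_j\ge a_j+2$, call j *long*. The index $a_j+1$ then lies in no other interval $[a_{j'},b_{j'}]$.

All implied constants are absolute.

*Step 3: Counting.* Call an index $a\in\{1,\dots,k\}$ *empty*, *single* or *double* according to its number of spokes. Charge each long node to the empty index $a_j+1$. Charge each rim with an empty endpoint to one such endpoint. Each empty index receives at most two charges.

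The remaining rims link the nonempty indices into maximal runs of consecutive integers. A run of b indices, of which h are double, contains $b+h$ spokes and $b-1$ rims. Hence

$$2k+2d\le\#\{\text{nodes}\}\le2k+\sum_{\text{runs}}(h-1).$$

It follows that there are at least 2d stretches between successive double indices of a common run. These stretches use disjoint sets of the $k-1$ gaps between indices. By (2), one of them has fewer than L−1 gaps, so it has at most L−1 indices. For L = 2 this is already a contradiction.

*Step 4: The limit.* For $L\ge3$, take the normalized values of f at the nodes of this stretch. There are at most 2L of them, so we may place them isometrically in $\mathbb C^{2L}$. Let $q\to\infty$ along a subsequence on which the length and colors are constant and the vectors converge.

By Step 2, the two spokes at each end merge into one vector carrying both colors. Each rim becomes dependent with its two neighboring spokes. The correlation bounds persist. The limit is a ρ-chain of length at most L−1, contradicting $\rho<\rho_{L-1}$. ■

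**Remarks:**

1) **Realization by a ULA**: Put $z_j=(1+\mathrm it_j)/(1-\mathrm it_j)$, which has modulus one. The polynomials $(1+\mathrm it)^m(1-\mathrm it)^{M-1-m}$, $0\le m<M$, form a basis of the polynomials of degree below M. So Theorem 1 also holds for the ULA with steering vectors $(1,z_j,\dots,z_j^{M-1})^T$.

2) **Kruskal rank is not enough**: Let $\mathbf A$ have i.i.d. complex Gaussian entries, with $M<2D\le N$. The null space of its first 2D columns is distributed as the range of a $2D\times k$ Gaussian matrix, where $k=2D-M$. Two rows of that matrix have correlation above ρ with probability $(1-\rho^2)^{k-1}$. So an ambiguity exists with probability at least $1-D^2(1-\rho^2)^{k-1}$. This tends to one for some $D=M/2+O(\rho^{-2}\log M)$, although $\mathbf A$ has the same Kruskal rank as $\mathbf V_q$.

## IV. Ambiguities Present in Every Matrix

We now show that every matrix with enough columns contains a submatrix whose null space resembles that of $\mathbf V_q$.

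For pairwise independent vectors $w_j\in\mathbb C^2$, write $[ij]=\det(w_i,w_j)$ and define the cross ratio

$$\chi(i,j;l,m)=\frac{[ij][lm]}{[il][jm]}.$$

It is invariant under invertible linear maps and under rescaling of the individual vectors. If T indexes M+2 columns of a matrix in general position, let $\chi_T$ denote the cross ratio of the rows of a null space basis of $\mathbf A_T$.

*Lemma 3:* Given M, $n\ge M+2$ and ε > 0, the following holds for all sufficiently large N. Every $M\times N$ matrix in general position has n columns such that $|\chi_T(i,j;l,m)|\le\varepsilon$ for every set T of M+2 of them and all distinct $i,j,l,m\in T$ with $\max(i,j)<\min(l,m)$.

*Proof:* Fix a small δ > 0.

*Step 1: Two dimensions.* We claim that any $n_1(\delta)$ pairwise independent vectors in $\mathbb C^2$ contain $i<j<l<m$ with $|\chi(i,j;l,m)|\le\delta$.

Map the first three vectors to multiples of (1,0), (0,1) and (1,1), and then normalize all the vectors. Now $|[ij]|$ is the chordal metric on the projective line. The first three points are more than 2/3 apart. By compactness, if $n_1$ is large then two later points $l<m$ are within any prescribed $\delta'<1/3$ of each other. The point l is at distance at least 1/3 from two of the first three, say $i<j$. Then $|\chi|\le3\delta'/(1/3-\delta')$, which proves the claim.

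*Step 2: Consecutive quadruples.* Label each (M+2)-set T by the set of those $p\in\{1,\dots,M-1\}$ for which $|\chi_T|\le\delta$ on its elements in positions $p,\dots,p+3$. By Ramsey's theorem, for large N there is a set H of at least $\max(n,n_1+M)$ columns whose (M+2)-subsets all have the same label.

Fix p. Let C consist of the first $p-1$ and the last $M-1-p$ elements of H. Modulo the span of $\mathbf A_C$, the other columns in H become pairwise independent vectors $\bar a_j\in\mathbb C^2$. Apply Step 1 to them, and put $T=C\cup\{i,j,l,m\}$.

The 2×2 minors of a null space basis of $\mathbf A_T$ are, up to sign, proportional to the complementary minors of $\mathbf A_T$. Thus $|[ij]|$ is proportional to $|\det(\bar a_l,\bar a_m)|$, and likewise for the other pairs in the quadruple. The two cross ratios therefore have the same modulus, so p belongs to the common label. This holds for every p.

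*Step 3: All quadruples.* Fix an (M+2)-set $T\subset H$. Call a cross ratio *small* if it is bounded by a function of δ and M that tends to zero with δ.

The Plücker relation gives $\psi:=1-\chi=[im][jl]/([il][jm])$. Exchanging the two members of either pair inverts ψ, and so preserves smallness of χ. Direct substitution gives

$$\chi(i,j;l,m)=\chi(i,j;l,p)\,\chi(p,j;l,m), \tag{4}$$

$$\psi(i,j;l,m)=\psi(i,p;l,m)\,\psi(p,j;l,m)=\psi(i,j;l,p)\,\psi(i,j;p,m). \tag{5}$$

For $i<j<l<m$, use induction on the number of elements of T in $[i,m]$. Step 2 is the base case. If some $p\in T$ lies between j and l, both factors in (4) are small by induction.

If p lies between i and j, use the first product in (5). The quadruple $(p,j;l,m)$ is covered by induction, and $(i,p;l,m)$ by the preceding case. The case $l<p<m$ is symmetric. Taking δ small enough completes the proof. ■

For $k\ge2$, a *pattern* is a list of M+k row vectors in $\mathbb C^k$ of the following form: one or two copies of $e_1$, possibly $e_1+e_2$, one or two copies of $e_2$, possibly $e_2+e_3$, and so on, ending with one or two copies of $e_k$.

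*Lemma 4:* Fix a pattern $\pi_1,\dots,\pi_{M+k}$ and δ > 0. For large N, every $M\times N$ matrix in general position has M+k columns with a null space basis whose jth row, for each j, is a nonzero multiple of a vector within δ of $\pi_j$.

*Proof:* Take M+k columns from Lemma 3, numbered in order. For each a, choose a position $j_a$ with $\pi_{j_a}=e_a$. Let J be the set of the other M positions.

Let $\mathbf z_a$ be a null vector with support $J\cup\{j_a\}$. These k vectors form a basis, and row $j_a$ is a multiple of $e_a$. For $j\in J$ put $\phi_a(j)=\mathbf z_{a+1}(j)/\mathbf z_a(j)$.

For $T=J\cup\{j_a,j_{a+1}\}$, the vectors $\mathbf z_a,\mathbf z_{a+1}$ form a null space basis of $\mathbf A_T$. Hence, for $j,j'\in J$,

$$\left|\frac{\phi_a(j)}{\phi_a(j')}\right|=|\chi_T(j,j_a;j_{a+1},j')|\le\varepsilon\quad\text{if }\max(j,j_a)<\min(j',j_{a+1}). \tag{6}$$

By (6), we can rescale $\mathbf z_2,\dots,\mathbf z_k$ in turn so that the following hold on J:

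- $|\phi_a|\le\sqrt\varepsilon$ at all positions up to and including the last copy of $e_a$;
- $\phi_a=1$ at the position of $e_a+e_{a+1}$, if it is present;
- $|\phi_a|\ge1/\sqrt\varepsilon$ at all positions from the first copy of $e_{a+1}$ onward.

In each row $j\in J$, the entries on the support of $\pi_j$ are now equal. Moving away from that support, the entries shrink by a factor of at most $\sqrt\varepsilon$ at each step. Take ε small. ■

*Theorem 2:* Let $L\ge2$ and $\rho_L<\rho\le1$. There is $N_0(M,L,\rho)$ such that, for $N\ge N_0$, no $M\times N$ matrix identifies more than $M-\lceil M/(2L)\rceil$ sources at level ρ.

*Proof:* Put $d=\lceil M/(2L)\rceil-1$ and $D=M-d$. We must find an ambiguity in $\mathcal C(D,\rho)$. Lemma 2 covers d = 0, so assume $d\ge1$. Note that $2dL\le M-1$.

Choose $\rho'\in(\rho_L,\rho)$. There is a ρ′-chain of length $n\le L$ in which the three members of each triple are pairwise independent. To obtain it, start with a $\rho_L$-chain and treat $u=1,2,\dots$ in turn. Move $r_u$ and $s_{u+1}$ slightly within a plane containing their triple. Then apply to all later members a unitary map, close to the identity, that carries the old $s_{u+1}$ to the new one.

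Join 2d copies of this chain, exchanging red and blue in every second copy. Place each new copy so that its first spoke is the last spoke s of the previous copy. Make its components orthogonal to s also orthogonal to everything placed earlier. For an earlier member v and a new member $v'\ne s$,

$$|\langle v,v'\rangle|=|\langle v,s\rangle|\,|\langle s,v'\rangle|\le\rho',$$

because s has both colors.

The result has $k_0=2d(n-1)+1$ spokes, of which $2d+1$ have both colors, and it has $k_0-1$ rims. Put $k=M-2d$, so that $k\ge k_0$. Append $k-k_0$ further spokes, each having both colors and orthogonal to all other members.

List the members in order, writing each two-colored spoke once in each color. The list has $2k+2d=2D=M+k$ entries. By the exchange of colors, exactly D are red. Entries of equal color have correlation at most ρ′.

Choose nonzero multiples $b_1,\dots,b_k$ of the spokes, in turn, so that each rim is a multiple of the sum $b_a+b_{a+1}$ of its neighbors. Let $\mathbf B$ have rows $b_a$. Then there is a pattern for which $\pi_j\mathbf B$ is a nonzero multiple of the jth entry of the list.

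For $\mathbf A$ in general position, let $\mathbf Z$ be the basis given by Lemma 4. If δ is small enough, the rows of $\mathbf Z\mathbf B$ are nonzero, and rows of equal color have correlation at most ρ. This gives an ambiguity with disjoint supports. The choice of δ does not depend on $\mathbf A$, so Lemma 1 extends the conclusion to every matrix. ■

Theorems 1 and 2 and Lemma 2 together give the main result.

*Corollary 1 (Staircase law):* If $\rho_L<\rho<\rho_{L-1}$ and $N\ge N_0(M,L,\rho)$, then

$$D^*(M,N,\rho)=\Big\lfloor M-\frac M{2L}\Big\rfloor. \tag{7}$$

If $0<\rho<\rho_L$ for all L, then $D^*(M,N,\rho)=M-1$ for every $N>M$.

Every ρ in (0,1) other than the numbers $\rho_L$ falls under one of these two cases.

The number $N_0$ comes from Ramsey's theorem and is very large. The next result shows that the fraction 3/4 is already the limit as ρ approaches one when N is only 2D.

*Theorem 3:* If $M<2D\le N$ and $\rho^2\ge M/(4D-2M)$, no matrix identifies D sources at level ρ. Consequently, for $N\ge2D$, we have $D^*(M,N,\rho)\ge D$ for every ρ < 1 if and only if $D\le3M/4$.

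*Proof:* By Lemma 1 we may assume general position. Let $z_1,\dots,z_{2D}\in\mathbb C^k$ be the rows of a null space basis of 2D columns, where $k=2D-M$.

As in Forster's normalization [10], minimize $\log\det\sum_je^{y_j}z_j^Hz_j$ over real $y_j$ with $\sum_j y_j=0$. By the Cauchy–Binet formula, the objective is at least the sum of the k largest $y_j$ minus a constant, so a minimizer exists. At the minimizer, the weighted rows $e^{y_j/2}z_j$ have equal leverage scores. After a change of basis, the normalized rows $v_j$ therefore satisfy $\sum_jv_j^Hv_j=(2D/k)\mathbf I$. This gives

$$\sum_{l\ne j}|\langle v_j,v_l\rangle|^2=\frac{2D}k-1=\frac Mk.$$

Each row thus has at most one partner with squared correlation above $M/(2k)$. Extend these pairs to a perfect matching, and give the two rows of each pair different colors. This yields an ambiguity.

Finally, $M/(4D-2M)<1$ when $D>3M/4$. For $D\le3M/4$, apply Theorem 1 with L = 2. ■

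## V. Location of the Steps

*Theorem 4:* We have $\rho_2=1/2$, $\rho_3=(\sqrt{17}-1)/8\approx0.3904$ and $\rho_4\le3/8$. Moreover, $\rho_L>3/20$ for every L.

*Proof:* *Length two.* All three members share a color, and their Gram matrix is singular. Gershgorin's theorem gives $\rho\ge1/2$. Three coplanar vectors at 120° attain this value.

*Length three.* Let $4\rho^2+\rho=1$ with ρ > 0. Take

$$s_1=e_1,\quad s_2=(\rho,\rho,\sqrt{1-2\rho^2}),\quad s_3=e_2,\quad r_1=s_2-2\rho e_1,\quad r_2=s_2-2\rho e_2.$$

Color $s_2$ red and the rims blue. Since $\langle r_1,r_2\rangle=1-4\rho^2=\rho$, this is a ρ-chain.

Conversely, suppose that a ρ-chain of length three exists with ρ > 0 and $4\rho^2+\rho<1$. Since ρ < 1/2, no triple lies within one color. So both rims have the color opposite to that of $s_2$. Write

$$s_2=\alpha s_1+\beta r_1=\alpha's_3+\beta'r_2,$$

and let $a,b,a',b'$ be the moduli of these coefficients. Taking the inner product with $s_1$ gives $a-\rho b\le\rho$. Taking norms gives $a^2+b^2-2\rho ab\le1$. The tangent to this ellipse at $(2\rho,1)$ gives $\rho a+(1-2\rho^2)b\le1$.

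Both linear inequalities are tight at $(2\rho,1)$. Combining them,

$$a+tb\le2\rho+t\qquad\text{for }-\rho\le t\le(1-2\rho^2)/\rho.$$

The same holds for $a',b'$. The range of t includes 1 and $1+2\rho$. Therefore

$$1=\langle\alpha s_1,s_2\rangle+\langle\beta r_1,\alpha's_3+\beta'r_2\rangle\le\rho\big(a+b(a'+b')\big)\le\rho\big(a+(1+2\rho)b\big)\le\rho(1+4\rho)<1,$$

which is a contradiction.

*Length four.* Let $v_1,\dots,v_4$ have the tridiagonal Gram matrix with diagonal (4,8,8,4) and off-diagonal (2,3,2). It is diagonally dominant, hence positive definite. Take the normalized $v_u$ as spokes, with the two inner ones red. Take the normalized $v_{u+1}-v_u$ as blue rims. The nonzero correlations within a color are $2/\sqrt{32}$, $2/\sqrt{40}$, $3/\sqrt{80}$ and $3/8$. All are at most 3/8.

*Every length.* Suppose that a ρ-chain of length n exists with ρ = 3/20. Let P(u) be the statement that $u<n$ and that $s_u$ has correlation at most 5/13 with every later member. P(1) holds. We show that P(u) implies P(u+1), which is absurd because n is finite.

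Assume P(u). Since the triple is dependent, there is a unit vector $w\perp s_u$ with

$$s_{u+1}=\alpha s_u+\alpha'w,\qquad r_u=\beta s_u+\beta'w.$$

Here $|\alpha|,|\beta|\le5/13$ and $|\alpha'|,|\beta'|\ge12/13$. The correlation of $r_u$ and $s_{u+1}$ is at least $119/169>\rho$, so they share no color. In particular $u+1<n$. One of them shares a color with $s_u$, so $\min(|\alpha|,|\beta|)\le\rho$. It follows that

$$s_{u+1}=\frac{\alpha'}{\beta'}\,r_u+\gamma s_u,\qquad|\gamma|\le|\alpha|+\tfrac{13}{12}|\beta|\le\rho+\tfrac5{12}.$$

A member after $s_{u+1}$ shares a color with $s_{u+1}$ or with $r_u$. In the first case its correlation with $s_{u+1}$ is at most ρ. In the second it is at most

$$\tfrac{13}{12}\rho+\big(\rho+\tfrac5{12}\big)\tfrac5{13}<0.381<\tfrac5{13}.$$

This proves P(u+1). ■

## VI. The Uniform Linear Array on Other Grids

The grid in Theorem 1 is very special. The next result shows what a ULA retains on an arbitrary grid of distinct points $z_j$ of the unit circle.

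*Theorem 5:* Let $0<\rho<1$ and $D<M$.

(a) If $D<\frac{1+\rho}{1+3\rho}M$, the ULA identifies D sources at level ρ on every grid. The support is found by MUSIC [11] after spatial smoothing.

(b) If $D\ge\frac{1+\rho}{1+2\rho}M$, it fails to do so on every grid that contains the 2D-th roots of unity.

*Proof:* (a) Restrict $\mathbf X$ to its support, and let Φ be the diagonal matrix of the corresponding $z_j$. Smoothing over $d=M-D$ subarrays of length D+1 replaces $\mathbf X$ by $\tilde{\mathbf X}=\sum_{m=0}^{d-1}\Phi^m\mathbf X\Phi^{-m}$ [6]. Any D+1 distinct subarray steering vectors are independent. So MUSIC succeeds if $\tilde{\mathbf X}$ is nonsingular.

Suppose $\tilde{\mathbf X}\mathbf c=0$, where $\mathbf c$ has $n\ge1$ nonzero entries. Each summand is positive semidefinite, so $\sum_jX_{ij}c_jp(\bar z_j)=0$ for all i and all polynomials p of degree below d. Take $p=g^2$ with $\deg g<h=\lceil d/2\rceil$, and put $w_j=|c_j|\sqrt{X_{jj}}$. By (1),

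$$w_i|g(\bar z_i)|^2\le\frac\rho{1+\rho}\sum_jw_j|g(\bar z_j)|^2.$$

The vectors $(\sqrt{w_j}\,g(\bar z_j))_j$ form a subspace of $\mathbb C^n$ of dimension $\min(n,h)$. By the last inequality, its orthogonal projector has diagonal entries at most $\rho/(1+\rho)$. Taking the trace gives $\min(n,h)\le n\rho/(1+\rho)$. Hence $d/2\le h\le D\rho/(1+\rho)$, contrary to the hypothesis.

(b) Put $k=2D-M$, so that $1\le k<D$. On the points $z_j=e^{\mathrm i\pi j/D}$, the rows $(z_j,\dots,z_j^k)$ form a null space basis. Color them by the parity of j. Two rows of equal color have correlation $|\sum_{a=1}^k\omega^a|/k$, where $\omega\ne1$ is a D-th root of unity. The sum over a full period vanishes, so this is at most $(D-k)/k\le\rho$. ■

## VII. Numerical Example

Table I evaluates the results for M = 24. The entries come from the theorems and involve no simulation. For this M, the rank condition certifies 12 sources when nothing is known about the correlations.

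**TABLE I.** Number of identifiable sources for M = 24

| | ρ = 0.9 | ρ = 0.45 | ρ = 0.38 | ρ = 0.1 |
|---|---|---|---|---|
| Best matrix, large N (exact) | 18 | 20 | 21 | 23 |
| ULA, guaranteed on every grid (at least) | 12 | 14 | 15 | 20 |
| ULA, worst grid (at most) | 16 | 18 | 18 | 21 |

The entry 18 in the first row is the same for all 1/2 < ρ < 1. On a sufficiently fine grid, knowing that the correlations are at most 0.51 therefore allows no more sources than knowing that they are at most 0.99.

## VIII. Conclusion

We determined the largest number of sources identifiable from an exact covariance matrix, on sufficiently fine grids, when only a bound on the correlation coefficients is known. Away from the break points $\rho_L$, it is M−1 or $\lfloor M-M/(2L)\rfloor$. Both the construction and the converse reduce to the existence of one short colored chain of vectors.

Several matters remain open. We have not determined the value at the break points themselves. The break points between 3/20 and 3/8 are characterized by Definition 2 but not evaluated, and some of them may coincide. The least N for which (7) holds is unknown. Finally, the optimal matrices constructed here are badly conditioned, and we make no claim about noise or finitely many snapshots.
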